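# How Far Do American Options Go under Customer Search? An Exact Revenue Bound and the Value of Search Subsidies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller contracts with a customer who privately knows his valuation and privately searches independent outside alternatives for finitely many periods. Hu and Xiao (2025) proved that a menu of American options is optimal when the valuation has an increasing failure rate. We determine how much of this result survives when the failure rate may fall by a factor of at most $K$. For every horizon and recall function, an option menu earns at least a fraction $1/\rho(K)$ of the optimal revenue. Here $1/\rho(K)$ is the value of an explicit zero-sum game, $\rho(1)=1$, and $\rho(K)=\ln K+O(1)$. The constant is exact for every $K$. In an example with two search periods and no recall, paying the customer to keep searching beats every mechanism that never makes a net payment to him, by a factor arbitrarily close to $\rho(K)$. In an example with one period, the privacy of the search outcome costs the seller the same factor. Both examples have increasing virtual valuations, so both losses are unbounded over regular distributions.

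*Key words:* dynamic mechanism design; customer search; option contract; failure rate

## 1. Introduction

A customer who visits a seller can often postpone his decision and look elsewhere. Hu and Xiao (2025) give a simple answer to the seller's problem. She should offer a menu of American options, each consisting of a deposit and a strike price. She needs no reports during the search and no terms that vary over time. Her revenue equals an upper bound computed as if she could see the search outcomes.

Their theorem assumes that the valuation has an increasing failure rate (IFR). They point out that their verification of incentive compatibility needs IFR, whereas static pricing needs only regularity, that is, an increasing virtual valuation. This leaves open whether the assumption matters much for revenue.

We say that a distribution is $K$-IFR if its failure rate never falls below $1/K$ times an earlier value. We obtain three results with a common constant $\rho(K)$.

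First, for $K$-IFR valuations, an option menu earns at least $1/\rho(K)$ of the upper bound under any horizon and recall function (Theorem 1). The guarantee exceeds 94% at $K=2$ and 73% at $K=5$. At $K=1$ it recovers the optimality of option menus.

Second, this guarantee is tight against the true optimum, already with two periods and no recall (Theorem 2(a)). The limit applies to every mechanism in which the customer's total payment is nonnegative. That class includes price paths, exploding offers, deadlines, partial refunds and lotteries. The mechanism that beats them combines a high strike price with a rebate for continuing the search.

Third, the upper bound can itself exceed the optimal revenue by a factor arbitrarily close to $\rho(K)$, already with one period (Theorem 2(b)).

In both examples the virtual valuation has slope at least $1-\varepsilon$, while IFR means slope at least one. Thus no constant-factor version of either conclusion of Hu and Xiao holds under any weaker lower bound on this slope.

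## 2. Literature Review

Our work is closest to the literature on selling to a searching customer. Armstrong and Zhou (2016) study search deterrence with one round of search and find that the optimal mechanism uses deposits and buy-now discounts. Lu and Wang (2021) study a buyer who searches for a better price. Hu and Xiao (2025) treat many periods and general recall. We use their model, their upper bound and their construction of deposits. Our new instrument runs opposite to deterrence, since it rewards further search.

The second related stream is sequential screening. Option contracts and the irrelevance of later private information go back to Courty and Li (2000) and Eső and Szentes (2007). It is known that these conclusions can fail. Krähmer and Strausz (2015) find rents from later information when initial types are discrete. Battaglini and Lamba (2019) study failures of the first-order approach, and Li and Shi (2025) characterize when randomization helps. Quantitative gaps are known in other models. Krasikov and Lamba (2018) bound the loss of a simple contract with Markov valuations and relate it to buybacks. Papadimitriou et al. (2016) obtain unbounded gaps for two items under ex post participation. To our knowledge, neither the exact losses nor their unboundedness were known in the search model.

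We also borrow several techniques. The effective outside option in Lemma 1 is analogous to the capped values of Kleinberg et al. (2016). Giving many market segments equal revenue is a standard source of logarithmic gaps; see Bergemann et al. (2022). One step in Lemma A3 is a form of the price-discounting argument usually attributed to Nisan; see Balcan et al. (2008). Lower bounds on the slope of the virtual valuation are the strong regularity conditions of Cole and Roughgarden (2014).

## 3. Model and Revenue Upper Bound

### 3.1. The Customer's Search Problem

The customer's valuation $u\in[0,1]$ has distribution $F$ with a continuous density $f$ that is positive on $[0,1)$. Write $\bar F=1-F$, $m=\bar F/f$ and $\lambda(u)=u-m(u)$. For $K\ge1$, the distribution is *$K$-IFR* if
$$m(u')\le K\,m(u)\qquad\text{for all }0\le u\le u'<1.$$

In each period $t=1,\dots,T$, the customer may pay $s\ge0$ to draw $v_t\sim G$. The draws lie in $[0,1]$ and are independent of one another and of $u$. After a draw he can buy the seller's product, leave with the outside value $\omega_t(v_{[t]})\in[0,1]$, or continue if $t<T$. Here $v_{[t]}=(v_1,\dots,v_t)$, and *no recall* means $\omega_t(v_{[t]})=v_t$. He may also buy, or leave with nothing, in period 0.

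If buying is worth $x$ to him, his value from searching satisfies
$$\phi_t(x,v_{[t-1]})=\mathbb E_{v_t}\big[x\vee\omega_t(v_{[t]})\vee\phi_{t+1}(x,v_{[t]})\big]-s,\qquad \phi_{T+1}=0.$$
We assume $\phi_1(0)\ge0$, so that search is worthwhile without the seller. We call $(T,G,s,\omega)$ an *environment* and set
$$\psi(x)=x\vee\phi_1(x),\qquad h(x)=\psi(x)-\psi(0).$$

**Lemma 1.** *(a) There is a random variable $W\in[0,1]$ such that $h(x)=\mathbb E(x-W)^+$ for all $x$.*

*(b) If a search policy buys with probability $Q$ and has expected outside value $O$ net of search costs, then $xQ+O\le\psi(x)$ for all $x$.*

### 3.2. Mechanisms

The seller has zero cost and observes neither $u$ nor the draws. She commits to a mechanism in period 0. In each period that the customer reaches, he sends a message. She responds with an allocation, a transfer of either sign and a message, all possibly random. He then acts. He may discard an allocated product, and "buying" always means stopping and consuming it.

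Each type plays a best response. Let $P(u)$ be his expected total payment and $U(u)$ his expected utility minus $\psi(0)$. Participation requires $U\ge0$. Our upper bounds use no other participation constraint. The mechanisms we construct impose no obligation after period 0, so they also satisfy interim participation.

A mechanism is *subsidy-free* if every type's total payment is nonnegative with probability one. An *American option* charges a deposit $D\ge0$ for the right to buy at a strike price $p\ge0$ in any period. Type $u$ gains $h(u-p)-D$ from it.

Let $\Phi^{O}$, $\Phi^{+}$ and $\Phi^{*}$ be the suprema of revenue over option menus, subsidy-free mechanisms and all mechanisms. Define
$$R(w)=\max_{0\le\tau\le1}(\tau-w)\bar F(\tau),\qquad \bar\Phi=\mathbb E R(W).$$

**Proposition 1.** *In every mechanism, $U(u)+P(u)\le h(u)$. Moreover, $\Phi^O\le\Phi^+\le\Phi^*\le\bar\Phi$.*

If $\lambda$ is increasing, then $R(w)=\mathbb E(\lambda(u)-w)^+$. In that case $\bar\Phi=\mathbb E[\lambda(u)\vee\phi_1(\lambda(u))]-\phi_1(0)$, which is the bound in Proposition 3 of Hu and Xiao (2025).

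## 4. Revenue Guarantee of American Options

The bound $\bar\Phi$ lets the seller choose a separate markup $\tau-w$ for each value $w$ of $W$. The markups generated by an option menu decrease in $w$. The cost of this restriction is measured by a game in which the seller chooses a markup $\theta$ and nature chooses the ideal markup $y$.

For $\theta\ge0$ and $y\in[1,K]$, let
$$\chi(\theta,y)=\begin{cases}(\theta/y)\,e^{(y-\theta)/K},&\theta\le y,\\ (\theta/y)\,e^{y-\theta},&\theta\ge y.\end{cases}$$
As a function of $\theta$, this payoff increases strictly to $1$ at $\theta=y$ and then decreases strictly. Define
$$\frac1{\rho(K)}=\max_\mu\min_{y\in[1,K]}\int\chi(\theta,y)\,\mu(d\theta)=\min_\pi\max_{\theta\in[1,K]}\int\chi(\theta,y)\,\pi(dy),\tag{1}$$
where $\mu$ and $\pi$ are probability measures on $[1,K]$. The second equality is the minimax theorem for a continuous payoff.

**Proposition 2.** *We have $\rho(1)=1$, and $\rho(K)>1$ for $K>1$. In addition:*

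*(a) For $1<K\le3+2\sqrt2$,*
$$\rho(K)=\frac{(K-1)K^{1/(K-1)}}{e\ln K}.$$

*(b) For every $K>1$,*
$$\ln K-3\le\rho(K)\le\frac{K+1}{K-1}\ln K-1.$$

Let $\underline m(u)=\min_{x\le u}m(x)$ for $u<1$, and let $\underline m(1)=0$. For $\theta\in[1,K]$, let $\mathcal M_\theta$ be the option menu
$$p(u)=\theta\,\underline m(u),\qquad D(u)=h(u-p(u))-\int_0^u\mathbb P\big(W\le z-p(z)\big)\,dz.$$

**Theorem 1.** *If $F$ is $K$-IFR, then in every environment there is a $\theta\in[1,K]$ such that $\mathcal M_\theta$ earns at least $\bar\Phi/\rho(K)$.*

## 5. Tightness and Search Subsidies

### 5.1. Main Result

Theorem 1 places all four revenues of Proposition 1 within a factor $\rho(K)$ of one another. We now show that this entire factor can occur at either of the last two inequalities.

**Theorem 2.** *For every $K>1$ and $\varepsilon\in(0,1)$, there is a $K$-IFR distribution $F$ with*
$$\lambda(u')-\lambda(u)\ge(1-\varepsilon)(u'-u)\qquad\text{for all }u\le u',\tag{2}$$
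*and there are two environments, each with finitely supported $G$ and $\bar\Phi>0$, such that the following hold.*

*(a) The first has $T=2$, no recall and $0<s<\mathbb Ev_1$. A finite menu of options with rebates for continuing to period 2 earns at least $(\rho(K)-\varepsilon)\Phi^+$.*

*(b) The second has $T=1$ and $s=0$, and $\bar\Phi\ge(\rho(K)-\varepsilon)\Phi^*$.*

In part (b) we have $W=v_1$. A seller who observed $v_1$ would earn $\bar\Phi$ by posting the corresponding monopoly price, so the ratio measures the cost of private search outcomes.

**Corollary 1.** *Over all $K$-IFR distributions and all environments with $\bar\Phi>0$,*
$$\sup\frac{\Phi^*}{\Phi^O}=\sup\frac{\Phi^*}{\Phi^+}=\sup\frac{\bar\Phi}{\Phi^*}=\rho(K).$$
*For any fixed $\varepsilon\in(0,1)$, all three suprema are infinite over the distributions satisfying (2).*

### 5.2. The Construction

Fix markups $y_1,\dots,y_n\in[1,K]$, to be chosen in the proof. Let $L$ be large, and put $H=L^2$ and $w_i=iL$. We place valuations and draws in $[0,2H]$. Dividing all monetary amounts by $2H$ restores the unit interval and preserves revenue ratios, $K$-IFR and (2).

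**Valuations.** Let $m_0=K$ except on the intervals $[w_i+y_i,\,w_i+L/2]$. On each such interval, $m_0$ falls linearly to $1$ over a length $1/L$, stays at $1$ until $w_i+L/4$, and then rises linearly back to $K$. Set
$$m(u)=\min\{m_0(u),2H-u\},\qquad \bar F(u)=\exp\Big(-\int_0^u\frac{dz}{m(z)}\Big).$$
Define
$$\gamma=e^{-2(n+2)L},\qquad \kappa=\gamma^{3/2},\qquad g_i=\frac{\kappa}{y_i\bar F(w_i+y_i)}.$$
A market segment with weight $g_i$ and cost $w_i$ then yields exactly $\kappa$ at markup $y_i$.

**One-period environment.** Let $s=0$ and $\omega_1=v_1$. The draw equals $w_i$ with probability $g_i$ and equals $2H$ otherwise.

**Two-period environment.** There is no recall. Below $H$, the distribution $G$ has atoms
$$\ell_i=w_i-L/2\quad\text{with probability}\quad a_i=L^{2i}\gamma.$$
These determine $\Gamma(x)=\int_0^xG(z)\,dz$ for $x\le H$. The other atoms are
$$b_i=H+\Gamma(w_i)\quad\text{with probability}\quad g_i/a_i,$$
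and $2H$ with the remaining probability. The search cost is $s=\mathbb Ev_1-H$.

**Options with rebates.** Fix $\beta\in(0,1)$. In the two-period environment, contract $i$ has deposit $D_i=(1-\beta)g_iy_i$ and strike price $p=L/4$. It also pays the rebate $pG(w_i)$ if the customer reaches period 2, whether or not he buys.

To see why the rebate helps, consider type $w_i+y_i$. He generates surplus almost only when he passes up the first draw $b_i$ and then draws $\ell_i$. An ordinary option makes him pass up $b_i$ only if its strike price is at most $y_i$, and every higher type can then claim that low strike. Contract $i$ instead charges a high strike and returns its expected cost through the rebate. A type near $w_j$ with $j>i$ is far more likely to exercise in period 2, so the same rebate covers almost none of his expected cost. The seller can therefore price the segments almost independently.

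## 6. Conclusion

For $K$-IFR valuations, the worst-case loss of American options is exactly $\rho(K)$. No subsidy-free mechanism has a better worst-case guarantee, and regularity alone gives no constant guarantee.

Our examples use discrete outside values and very small purchase probabilities, so they describe worst cases rather than typical losses. We have not determined the worst case of $\Phi^*/\Phi^O$ when $T=1$ or when recall is perfect. The rebate works because a customer must give up his current alternative to collect it.

## References

Armstrong M, Zhou J (2016) Search deterrence. *Rev. Econom. Stud.* 83(1).

Balcan MF, Blum A, Hartline JD, Mansour Y (2008) Reducing mechanism design to algorithm design via machine learning. *J. Comput. System Sci.* 74(8).

Battaglini M, Lamba R (2019) Optimal dynamic contracting: The first-order approach and beyond. *Theoret. Econom.* 14(4).

Bergemann D, Castro F, Weintraub G (2022) Third-degree price discrimination versus uniform pricing. *Games Econom. Behav.* 131. arXiv:1912.05164.

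Cole R, Roughgarden T (2014) The sample complexity of revenue maximization. *Proc. STOC*.

Courty P, Li H (2000) Sequential screening. *Rev. Econom. Stud.* 67(4).

Eső P, Szentes B (2007) Optimal information disclosure in auctions and the handicap auction. *Rev. Econom. Stud.* 74(3).

Hu Z, Xiao Y (2025) Optimal dynamic mechanism under customer search. *Oper. Res.* 73(4):2045–2060.

Kleinberg R, Waggoner B, Weyl EG (2016) Descending price optimally coordinates search. *Proc. EC*.

Krähmer D, Strausz R (2015) Ex post information rents in sequential screening. *Games Econom. Behav.* 90.

Krasikov I, Lamba R (2018) On dynamic pricing. Working paper, November 2018 version.

Li H, Shi X (2025) Stochastic sequential screening. Working Paper 793, University of Toronto.

Lu J, Wang Z (2021) Optimal selling mechanisms with buyer price search. *J. Econom. Theory* 196.

Papadimitriou C, Pierrakos G, Psomas CA, Rubinstein A (2016) On the complexity of dynamic mechanism design. *Proc. SODA*. arXiv:1407.5373.

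# Appendices

## A. Proofs

### Proof of Lemma 1

By dynamic programming, $\psi(x)$ is the maximum of $xQ+O$ over search policies. This gives (b) and the convexity of $h$. Because $\omega_t\in[0,1]$ and $\phi_1(0)\ge0$, we have $h(x)=0$ for $x\le0$ and $\psi(x)=x$ for $x\ge1$. The right derivative of $h$ is therefore the distribution function of a random variable in $[0,1]$, which gives (a). □

### Proof of Proposition 1

Type $u$'s strategy induces a search policy with parameters $Q(u)$ and $O(u)$. Thus
$$U(u)+P(u)=uQ(u)+O(u)-\psi(0)\le h(u).$$
Any type can copy any other type's strategy, so $U(u')\ge U(u)+Q(u)(u'-u)$. Hence $Q$ is nondecreasing and $U(u)=U(0)+\int_0^uQ$.

Let $w(q)$ be the quantile function of $W$, with $w(0)=0$. Lemma 1(b) at $x=w(Q(u))$ gives
$$\psi(0)-O(u)\ge xQ(u)-h(x)=\int_0^{Q(u)}w(q)\,dq.$$
Let $\tau(q)=\inf\{u:Q(u)\ge q\}$, with $\inf\emptyset=1$. Since $uQ(u)-\int_0^uQ=\int_0^{Q(u)}\tau(q)\,dq$ and $U(0)\ge0$,
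$$P(u)\le\int_0^{Q(u)}[\tau(q)-w(q)]\,dq.$$
Taking expectations yields $\mathbb EP(u)\le\int_0^1[\tau(q)-w(q)]\bar F(\tau(q))\,dq\le\bar\Phi$. The other inequalities follow from inclusion of the classes of mechanisms. □

### Proof of Proposition 2

Clearly $\rho(1)=1$. For $K>1$, placing equal weights on $y=1$ and $y=K$ in (1) shows that $\rho(K)>1$.

(a) Let $\theta^*=K\ln K/(K-1)\in(1,K)$. Direct substitution gives
$$\chi(\theta^*,1)=\chi(\theta^*,K)=c:=\frac{e\ln K}{(K-1)K^{1/(K-1)}}.$$
The function $\chi(\theta^*,\cdot)$ increases on $[1,\theta^*]$ and decreases on $[\theta^*,K]$. Hence $1/\rho(K)\ge c$.

For the reverse inequality, note that $\chi(\cdot,1)$ and $\chi(\cdot,K)$ have slopes of opposite signs at $\theta^*$. Some convex combination of them, of the form $\theta(Ae^{-\theta}+Be^{-\theta/K})$ on $[1,K]$, therefore has value $c$ and slope zero at $\theta^*$. Put $J(\theta)=c/\theta-Ae^{-\theta}-Be^{-\theta/K}$. Then $J(\theta^*)=J'(\theta^*)=0$ and
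$$J''+(1+1/K)J'+J/K=q(\theta):=\frac{c\,[\theta^2-(K+1)\theta+2K]}{K\theta^3}.$$
For $1<K\le3+2\sqrt2$ we have $(K+1)^2\le8K$, so $q\ge0$. Variation of constants gives
$$J(\theta)=\int_{\theta^*}^{\theta}\frac{e^{-(\theta-x)/K}-e^{-(\theta-x)}}{1-1/K}\,q(x)\,dx\ge0$$
on both sides of $\theta^*$. The convex combination thus never exceeds $c$ on $[1,K]$, and $1/\rho(K)\le c$.

(b) Let $\mu_0(d\theta)=\frac{K+1-\theta}{(K-1)\theta}\,d\theta$ on $[1,K]$. Integrating separately below and above $y$,
$$\int\chi(\theta,y)\,\mu_0(d\theta)=\frac{K(y-1)+(K-y)}{(K-1)y}=1.$$
So $\rho(K)$ is at most the total mass of $\mu_0$, which is the stated upper bound.

For the lower bound we may assume $K>2$. Let $\pi_0(dy)=ye^{-y/K}(y+2)^{-2}dy$ on $[2,K]$. For $\theta\in[2,K]$,
$$\frac1\theta\int\chi(\theta,y)\,\pi_0(dy)\le I(\theta)+\frac1{\theta+2},\qquad I(\theta)=\int_2^\theta\frac{e^{y-\theta}}{(y+2)^2}\,dy.$$
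The function $\bar I(\theta)=1/\theta-1/(\theta+2)$ satisfies $\bar I(2)\ge I(2)$. It also satisfies $\bar I'+\bar I\ge(\theta+2)^{-2}=I'+I$ for $\theta\ge2$. Hence $I\le\bar I$, and $\int\chi\,d\pi_0\le1$ on $[2,K]$. The same bound holds for $\theta<2$ by monotonicity. Therefore $\rho(K)$ is at least the mass of $\pi_0$, which is at least
$$\int_2^K\Big[\frac{y}{(y+2)^2}-\frac1K\Big]dy\ge\ln\frac{K+2}4-\frac32\ge\ln K-3.\qquad\square$$

### Proof of Theorem 1

We first verify incentives, then compute the revenue of $\mathcal M_\theta$, and finally compare it with $\bar\Phi$.

The function $\underline m$ is continuous and nonincreasing, and it is positive on $[0,1)$. It tends to zero at $1$ because $\int_0^1dz/m(z)=\infty$. The $K$-IFR condition gives $\underline m\le m\le K\underline m$.

Let $\xi(x)=\mathbb P(W\le x)$ and $U(u)=\int_0^u\xi(z-p(z))\,dz\ge0$. Since $p$ is nonincreasing, type $u$'s gain from the contract of type $u'$ satisfies
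$$h(u-p(u'))-D(u')=U(u')+\int_{u'}^u\xi(z-p(u'))\,dz\le U(u),$$
with equality at $u'=u$. Taking $u=0$ also shows that $D(u')\ge0$.

For $w<1$, the ratio $(\tau-w)/\underline m(\tau)$ increases continuously and strictly from $0$ to $\infty$ on $[w,1)$. Let $\tau_\theta(w)$ be the point where it equals $\theta$, and put $\tau_\theta(1)=1$. Then $w\le u-p(u)$ if and only if $u\ge\tau_\theta(w)$.

By Lemma 1(b), type $u$'s purchase probability is a subgradient of $h$ at $u-p(u)$. It therefore equals $\xi(u-p(u))$ for all but countably many $u$. For those $u$,
$$P(u)=D(u)+p(u)\xi(u-p(u))=\mathbb E_W\big[(\tau_\theta(W)-W)\mathbb 1_{\{u\ge\tau_\theta(W)\}}\big].$$
The revenue is thus $\mathbb E\,r_W(\theta)$, where $r_w(\theta)=(\tau_\theta(w)-w)\bar F(\tau_\theta(w))$.

Fix $w<1$. A maximizer $\tau^*$ in the definition of $R(w)$ is interior and satisfies $\tau^*-w=m(\tau^*)$. Hence $\tau^*=\tau_y(w)$ for some $y\in[1,K]$, and $R(w)=r_w(y)$.

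Write $\Delta(\theta)=\tau_\theta(w)-w=\theta\underline m(\tau_\theta(w))$. This function increases in $\theta$, while $\Delta(\theta)/\theta$ is nonincreasing. So $\ln\Delta$ is Lipschitz on $[1,K]$, with derivative in $[0,1/\theta]$ almost everywhere. We have
$$\frac{d}{d\theta}\ln r_w(\theta)=(\ln\Delta)'(\theta)\Big[1-\frac{\Delta(\theta)}{m(\tau_\theta(w))}\Big].$$
The bracket lies in $[1-\theta,\,1-\theta/K]$, an interval containing zero. It follows that
$$\frac1\theta-1\le\frac{d}{d\theta}\ln r_w(\theta)\le\frac1\theta-\frac1K.$$
Integrating between $\theta$ and $y$ gives $r_w(\theta)\ge\chi(\theta,y)R(w)$.

Let $\mu$ be optimal in (1). Then $\int r_w\,d\mu\ge R(w)/\rho(K)$ for every $w$, including $w=1$, where both sides vanish. Taking expectations over $W$ shows that some $\theta$ earns at least $\bar\Phi/\rho(K)$. □

### Proof of Theorem 2

We first choose the markups and check the construction. We then bound the revenues using three auxiliary lemmas.

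**Parameters.** Fix $\beta\in(0,1)$. By (1) and the uniform continuity of $\chi$, there are $y_1,\dots,y_d\in[1,K]$ such that
$$\frac1d\sum_{i=1}^d\chi(\theta,y_i)\le\frac1{\rho(K)}+\beta\tag{A.1}$$
for $\theta\in[1,K]$. By unimodality, (A.1) holds for all $\theta\ge0$. Repeat this list $N$ times to obtain $y_1,\dots,y_n$ with $n=Nd$, and call each repetition a *round*. Fix $Z\ge K$ and call $[w_i,w_i+Z]$ *window $i$*.

All asymptotic notation refers to $L\to\infty$ with these parameters fixed. The error terms are uniform over types and mechanisms.

**The valuation distribution.** Since $m_0\in[1,K]$ and $2H-u$ decreases, $F$ is $K$-IFR. The slope of $m$ is at most $4K/L$, so (2) holds for large $L$. Because $m\le K$,
$$\bar F(x+z)\le e^{-z/K}\bar F(x),\qquad\mathbb E(u-x)^+\le K\bar F(x)\qquad(x,z\ge0).\tag{A.2}$$
In particular, $L\bar F(H)\le Le^{-L^2/K}=o(\kappa)$. The shape of $m$ on window $i$ gives
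$$g_i\bar F(w_i)=\frac{\kappa e^{y_i/K}}{y_i}\in\Big[\frac\kappa K,\,e\kappa\Big],\qquad g_i\theta\bar F(w_i+\theta)\le\kappa e^{1/L}\chi(\theta,y_i)\quad(0\le\theta\le Z).\tag{A.3}$$

**The environments.** Since $m\ge1$ on $[0,H]$, we have $g_i\le\kappa e^{(n+1)L}$ and $g_i/a_i\le e^{-L}$. Both distributions of draws are therefore well defined and put probability $1-o(1)$ on $2H$. In the two-period environment this implies $0<s<\mathbb Ev_1$.

In the one-period environment, $W=v_1$, and so
$$\bar\Phi\ge\sum_ig_iy_i\bar F(w_i+y_i)=n\kappa.\tag{A.4}$$

In the two-period environment, $\phi_2(x)=\mathbb E[x\vee v_2]-s=H+\Gamma(x)$. For $x\le H$ it follows that
$$\psi(x)=H+\Gamma(H+\Gamma(x)).\tag{A.5}$$
Hence $\mathbb P(W\le x)=G(x)\,G(H+\Gamma(x))$ for $x<H$. Below $H$, the variable $W$ is supported on the points $\ell_i$ and $w_i$, and
$$\mathbb P(W=w_i)=G(w_i)\frac{g_i}{a_i}=(1+o(1))g_i,\qquad \Gamma(w_i)=a_i\big(L/2+o(1)\big).\tag{A.6}$$
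Both estimates use $a_{i-1}/a_i=L^{-2}$.

Let $\delta_i=\mathbb P(W<w_i)$. In the two-period environment, $\delta_i=G(w_i)\mathbb P(v_1<b_i)$. Set $w_0=0$ and $g_0=\gamma^2$. In both environments we then have $\delta_i=O(L^{4n})\sum_{k=0}^{i-1}g_k$. Moreover, $g_k\bar F(w_k)\le e\kappa$ for all $k\ge0$. By (A.2), $\delta_i\bar F(\ell_i)=O(L^{4n}e^{-L/(2K)})\kappa$. Since $\kappa\le Kg_i\bar F(\ell_i)$, we conclude that
$$\delta_i\bar F(\ell_i)=o(\kappa),\qquad L\delta_i=o(g_i),\qquad h(w_i)\le w_i\delta_i=o(g_i).\tag{A.7}$$

**Revenue estimates.** The first lemma evaluates the menu with rebates.

**Lemma A1.** *In the two-period environment, the menu of Section 5.2 earns at least $(1-\beta-o(1))n\kappa$.*

*Proof:* See Appendix B.1. □

Call a mechanism *restricted* if it is a subsidy-free mechanism in the two-period environment or an arbitrary mechanism in the one-period environment. Within a window, such a mechanism resembles a static menu that sells purchase probability $x$ at price $c$. The next lemma shows that each of these offers remains approximately available in all later windows.

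**Lemma A2.** *There is a positive $\eta=o(1)$ with the following property. In any restricted mechanism, every type $u=w_i+z$ with $z\in[0,Z]$ and $P(u)>\eta g_i$ can be assigned a pair $(x,c)\in[0,1]\times[0,\infty)$ such that:*

*(a) $P(u)\le g_i(c+\eta)$;*

*(b) $xz-c\ge x'z-c'-\eta$ whenever $(x',c')$ is $(0,0)$ or is assigned in an earlier window.*

*Proof:* See Appendix B.2. □

Because offers accumulate, the static menu is almost unchanged during most rounds. It cannot then be adapted to the different markups within a round.

**Lemma A3.** *Every restricted mechanism earns at most $(B+o(1))n\kappa$, where*
$$B=(1+\beta)\Big(\frac1{\rho(K)}+\beta\Big)+4e\beta+e(Z+K)e^{-Z/K}+\frac{e(Z+1)Z^2}{\beta^4N}.$$

*Proof:* See Appendix B.3. □

Choose $\beta$ small, then $Z$ large, and then $N$ large, so that $(1-\beta)/B>\rho(K)-\varepsilon$. For large $L$, Lemmas A1 and A3 give part (a), while (A.4) and Lemma A3 give part (b). Lemma A1 and (A.4) also show that $\bar\Phi>0$ in both environments. □

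### Proof of Corollary 1

Proposition 1 and Theorem 1 place all three ratios in $[1,\rho(K)]$. Theorem 2 and $\Phi^O\le\Phi^+$ give the matching lower bounds. For the last claim, keep $\varepsilon$ fixed, let $K\to\infty$ in Theorem 2, and apply Proposition 2(b). □

## B. Proof of Auxiliary Results

### B.1. Proof of Lemma A1

Consider a type $u\le H$ holding contract $i$. Continuing to period 2 is worth $H+C_i(u)$ to him, where
$$C_i(u)=\Gamma(u-p)+pG(w_i).$$
Exercising earlier yields $u-p<H$ and is never optimal. Before the deposit, his gain from the contract is therefore $\Gamma(H+C_i(u))-\Gamma(H)$. By (A.5), for $x\le H$ this gain is at most $h(x)$ if $C_i(u)\le\Gamma(x)$, and it equals $h(x)$ if $C_i(u)=\Gamma(x)$.

Recall that $p=L/4$ and that $G$ is constant on each interval $[w_j-L/2,w_j+L/2)$. This has three consequences.

- If $u\le w_i$, then $C_i(u)\le C_i(w_i)=\Gamma(w_i)$. The net gain from contract $i$ is at most $h(w_i)-D_i$, which is negative by (A.7).
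- If $u\in[w_j+y_j,w_j+L/8]$, then $C_j(u)=\Gamma(u)$. The net gain from contract $j$ is $h(u)-D_j\ge\beta g_jy_j$, because $\mathbb P(W=w_j)\ge g_j$.
- For the same $u$ and any $i<j$, we have $G(w_i)\le G(w_j)/2$. Hence $C_i(u)\le\Gamma(u-p/2)\le\Gamma(w_j)$. The gain from contract $i$ is at most $h(w_j)=o(g_j)$.

Thus, for large $L$, all types in $[w_j+y_j,w_j+L/8]$ choose contract $j$.

Any type $u\le H$ who chooses contract $i$ has $u>w_i$, so $u-p>\ell_i$. If he reaches period 2, he exercises with probability at least $G(w_i)$. His expected strike payment covers the rebate, and so $P(u)\ge D_i$. Types above $H$ cost the seller at most $p\bar F(H)=o(\kappa)$ in total. By (A.2), revenue is at least
$$\sum_jD_j\big[\bar F(w_j+y_j)-\bar F(w_j+L/8)\big]-o(\kappa)=(1-\beta-o(1))n\kappa.\qquad\square$$

### B.2. Proof of Lemma A2

Fix $u=w_i+z$ with $z\in[0,Z]$ and $P(u)>0$. Let $\tilde U=U$ in the two-period environment and $\tilde U=U-U(0)$ in the one-period environment. In both cases $0\le\tilde U\le U$. We find $x\in[0,1]$ and $c$ such that
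$$P(u)\le g_i(c+o(1)),\qquad \tilde U(u)\le g_i(xz-c+o(1)),\tag{B.1}$$
and, for every $u'=w_j+z'$ with $j>i$ and $z'\in[0,Z]$,
$$\tilde U(u')\ge g_j(xz'-c-o(1)).\tag{B.2}$$
These inequalities suffice. Take $\eta$ to be twice a positive uniform bound on the error terms. Then $P(u)>\eta g_i$ implies $c\ge0$, and (a) and (b) follow.

**Two-period environment.** Draw $v_1$ and $v_2$ in advance. Score the actions of type $u$ as follows.

- Stopping in period 0 scores the value consumed minus $\psi(0)$.
- In period 1, buying, leaving and continuing score $u$, $v_1$ and $H$, respectively, each minus $v_1\vee H$.
- In period 2, buying scores $u-v_2$ and leaving scores zero.

We have $\psi(0)=\mathbb E[v_1\vee H]-s$ and $H=\mathbb Ev_2-s$, and each decision to search is independent of the next draw. Hence, for any strategy, the expected total score minus the expected payment equals the expected utility minus $\psi(0)$.

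Let $Y(v)$ be type $u$'s expected total score under his best response, given $v_1=v$. Since $u\le H\le\psi(0)$,
$$Y(v)\le\big[v\vee(H+\Gamma(u))\big]-[v\vee H].$$
Thus $Y(v)\le0$ at atoms above $b_i$, and $Y(v)\le\Gamma(u)\le uG(w_i)$ at atoms below $b_i$. The latter atoms contribute at most $u\delta_i=o(g_i)$ by (A.7). It follows that
$$U(u)+P(u)\le\frac{g_i}{a_i}Y(b_i)+o(g_i).\tag{B.3}$$

Given $v_1=b_i$, let $\bar x$ be the probability that he reaches period 2. Let $x\le\bar x$ be the probability that he buys in period 2, given also $v_2=\ell_i$. Three kinds of actions other than continuing have nonpositive scores: stopping in period 0, buying in period 1, and buying in period 2 when $v_2>\ell_i$. Let $-\Lambda\le0$ be their expected total score given $v_1=b_i$.

Continuing scores $-\Gamma(w_i)$, and buying at $v_2=\ell_i$ scores $z+L/2$. Purchases at lower second draws contribute $O(a_i/L)$. By (A.6),
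$$Y(b_i)=a_i\big[xz-(\bar x-x)L/2+o(1)\big]-\Lambda.$$
Define
$$c=(\bar x-x)\frac L2+\frac{\Lambda}{a_i}+\frac{P(u)}{g_i}.$$
Then (B.3) gives (B.1). Since $U(u)\ge0$, we also have $P(u)/g_i\le c\le Z+o(1)$.

To prove (B.2), let type $u'$ follow type $u$'s strategy with two substitutions. If $v_1=b_j$, he acts as though he had drawn $b_i$. If in addition $v_2=\ell_j$, he acts as though he had drawn $\ell_i$. The seller cannot see the draws, so the distribution of messages, transfers and actions depends only on the substituted draws.

On the event $v_1\ne b_j$, his score net of payments is at least that of type $u$. Type $u$'s expected net score on this event is at least $U(u)\ge0$, because $Y(b_j)\le0$ and payments are nonnegative. We may therefore drop this event.

Now condition on $v_1=b_j$. Continuing contributes $-\bar x\Gamma(w_j)$. Buying at $v_2=\ell_j$ contributes $a_jx(z'+L/2)$, and purchases at lower second draws contribute a nonnegative amount. The remaining actions contribute at least $-\Lambda$, because $u'\ge u$ and $u'-b_j\ge u-b_i$.

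It remains to bound his payment. Since the mechanism is subsidy-free, type $u$'s expected payment given $v_1=b_i$ is at most $a_iP(u)/g_i$. The substitution multiplies the probability of any second draw by at most $1+a_j/a_i$. Using nonnegativity again, type $u'$'s expected payment given $v_1=b_j$ is at most $(a_i+a_j)P(u)/g_i$. Therefore
$$U(u')\ge\frac{g_j}{a_j}\Big\{a_j\Big[xz'-(\bar x-x)\frac L2-o(1)\Big]-\Lambda-(a_i+a_j)\frac{P(u)}{g_i}\Big\}.$$
This implies (B.2), because $a_i/a_j=o(1)$ and $P(u)/g_i$ is bounded.

**One-period environment.** Transfers may now have either sign. Let $\zeta$ be the probability that type $u$ buys in period 0. Let $x$ be the probability that he buys in period 1, given $v_1=w_i$. Since $\psi(0)=\mathbb Ev_1\ge H$,
$$0<U(u)+P(u)\le g_ixz+u\delta_i-\zeta(H-u).$$
We have $u=O(L)$, $H=L^2$ and $u\delta_i=o(g_i)$, so $\zeta u=o(g_i)$. Setting $c=xz-\tilde U(u)/g_i$ gives (B.1).

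Suppose a type $\hat u$ copies type $u$'s behavior in period 0 and then optimizes. In period 1 he maximizes $\hat u-v_1$ times his purchase probability, minus his expected payment. His overall gain therefore has the form
$$\zeta\hat u+\mathbb EV(\hat u-v_1)-C,$$
where $C$ is a constant and $V$ is convex with slopes in $[0,1]$. He can discard the product, so $V$ is constant on $(-\infty,0]$. We normalize it to zero there. The displayed gain is at most $U(\hat u)$, with equality at $\hat u=u$. Optimality of type $u$'s strategy also makes $x$ a subgradient of $V$ at $z$.

Taking $\hat u=0$ gives $-C\le U(0)$. Hence
$$\tilde U(u)\le\zeta u+\mathbb EV(u-v_1)\le\zeta u+u\delta_i+g_iV(z),$$
so $V(z)\ge xz-c-o(1)$. Next take $\hat u=u'$. Since $V$ is nondecreasing and $V(u-w_j)=0$,
$$\tilde U(u')\ge U(u')-U(u)\ge g_jV(z')\ge g_j\big[V(z)+x(z'-z)\big].$$
This proves (B.2). □

### B.3. Proof of Lemma A3

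**Types outside the windows.** By Proposition 1, these types pay at most $h(u)=\mathbb E_W(u-W)^+$. By (A.2), (A.3) and (A.6), the atom $W=w_i$ contributes at most
$$(1+o(1))g_i\,\mathbb E\big[(u-w_i)\mathbb 1_{\{u>w_i+Z\}}\big]\le(1+o(1))\,e\kappa(Z+K)e^{-Z/K}.$$
An atom at $\ell_i$ contributes at most $K\delta_i\bar F(\ell_i)=o(\kappa)$. Values $W\ge H$ contribute at most $K\bar F(H)=o(\kappa)$.

**Stable rounds.** For $z\ge0$, let $M_r(z)$ be the supremum of $xz-c$ over $(0,0)$ and all pairs assigned in rounds $1,\dots,r$. Put $M_0=0$. Each $M_r$ is convex, vanishes at zero and has slopes in $[0,1]$. Moreover, $M_r\ge M_{r-1}$. Call round $r$ *stable* if $M_r-M_{r-1}\le\beta^2$ on $[0,Z]$.

Take $L$ large enough that $\eta\le\beta^2$. Let $(x,c)$ be assigned to a type $w_i+z$ in a stable round $r$. Lemma A2(b) and the definition of $M_r$ give
$$xz-c\ge M_r(z)-2\beta^2,\qquad x(1+\beta)z-c\le M_r((1+\beta)z).$$
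Subtracting $1+\beta$ times the first inequality from the second,
$$\beta c\le M_r((1+\beta)z)-(1+\beta)M_r(z)+4\beta^2.$$
By convexity, $M_r(z)=\int(z-(1+\beta)\theta)^+\mu_r(d\theta)$ for a measure $\mu_r$ on $[0,\infty)$ of mass at most one. Substitution yields
$$c\le(1+\beta)\int\theta\,\mathbb 1_{\{\theta\le z\}}\,\mu_r(d\theta)+4\beta.$$
Types without an assigned pair pay at most $\eta g_i$. By Lemma A2(a) and (A.3), the revenue from window $i$ is therefore at most
$$\kappa\Big[(1+\beta)e^{1/L}\int\chi(\theta,y_i)\,\mu_r(d\theta)+4e\beta+e\eta\Big].$$
The measure $\mu_r$ is the same for all windows in the round. By (A.1), the round yields at most
$$d\kappa\Big[(1+\beta)\Big(\frac1{\rho(K)}+\beta\Big)+4e\beta+o(1)\Big].$$

**Unstable rounds.** The difference $M_r-M_{r-1}$ is nonnegative, is 1-Lipschitz and vanishes at zero. In an unstable round, its integral over $[0,Z]$ is thus at least $\beta^4/2$. Since $\int_0^ZM_N\le Z^2/2$, at most $Z^2/\beta^4$ rounds are unstable.

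Lemma A2 gives $P(u)\le g_i(Z+2\eta)\le g_i(Z+1)$ throughout window $i$ for large $L$. By (A.3), each unstable round yields at most $de\kappa(Z+1)$.

Adding the three contributions and using $n=Nd$ gives the bound $(B+o(1))n\kappa$. □
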